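# A Short Proof of the Learnability of Simple Deterministic Finite-Memory Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of Sakamoto's theorem that simple deterministic finite-memory automata can be learned in polynomial time from membership and equivalence queries. The learner keeps an ordinary observation table and one counter per state. Every counterexample either adds a state or increments a counter.

Let $r$ be the least number of windows (registers) needed for the target, and let $n_k$ be the number of states of the minimum dfa for its restriction to $k$ symbols. The learner asks at most $rn_{r+2}$ equivalence queries and returns an automaton with exactly $r$ windows. Its running time is polynomial in $r$, $n_{r+2}$ and the length of the longest counterexample. This implies the theorem as announced in Sakamoto's abstract and introduction, where the alphabet has at least $2r$ symbols. His Theorem 4 is printed with $n_r$ instead. We show that this version is false, even with $n_{r+1}$, so that $r+2$ is best possible.

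## 1 Introduction

The study of learning automata from queries rests on Angluin's theorem [1] that deterministic finite automata (dfa's) can be identified in polynomial time. Her learner may ask whether a string belongs to the target language. It may also submit a hypothesis, which the teacher accepts or refutes with a counterexample. Rivest and Schapire [13] later showed that one well-chosen suffix of each counterexample is enough to make progress.

Sakamoto [14], [15] carried the subject over to infinite alphabets. He considered the finite-memory automata of Kaminski and Francez [10], which store input symbols in finitely many *windows* and compare later symbols with them. A deterministic automaton of this kind whose windows are initially empty is called a dfma#. Sakamoto's learner runs Angluin's algorithm over growing finite alphabets and converts each resulting dfa into a dfma#. It then removes windows by computing which states of the dfa are related by permutations of the alphabet.

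Several learners for related models have appeared since. Howar, Steffen, Jonsson and Cassel [9] and Dierl et al. [5] learn register automata using symbolic tables or trees. Moerman et al. [11] and, recently, Fujinami [7] learn nominal automata, keeping track of orbits, supports and local symmetries. These algorithms return other kinds of automata, and a single entry of their tables or trees can cost exponentially many membership queries in the length of a suffix (see [5], [7]). Their stated bounds therefore do not give Sakamoto's theorem. Bollig et al. [4] and Frank et al. [6] reduce learning to finite alphabets, but for different classes of languages.

Our aim is a direct proof of Sakamoto's theorem. Its statement needs some care. For a target $L$, define the following parameters.

- $r$ is the least number of windows of a dfma# accepting $L$.
- $n_k$ is the number of states of the minimum dfa for the restriction of $L$ to $k$ symbols.
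- $m$ is the length of the longest counterexample received so far.

The theorem asserts a running time polynomial in $r$, $n_k$ and $m$, but [14] specifies $k$ in two ways. Its abstract and introduction take $k$ from an equivalence test, where $k$ is at least the total number of windows of the two automata compared. For the target and a correct hypothesis, this means $k\ge 2r$. Its Section 4, including Theorem 4, takes $k=r$.

We prove the theorem for $k=r+2$ (Theorem 2), which gives it for every $k\ge 2r$ as well. **The version with $k=r$ is false**, and so is the version with $k=r+1$ (Theorem 3). Thus we obtain the theorem with the smallest alphabet for which it holds in general.

The idea is to use the numbers $1,2,\dots$ both as input symbols and as names of windows. An ordinary observation table then already describes a dfma#, except that each state needs a window to overwrite. We try windows $1,2,\dots$ in turn, and give up window $i$ only when a counterexample shows that the target is storing the symbol $i$. No dfa is converted, no automaton is minimized and no symmetries between states are computed. The proof uses no outside result, not even the correctness of Angluin's algorithm.

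Several ingredients are borrowed. The table is Angluin's. Keeping its rows distinct, and following a counterexample until the answer changes, is the method of Rivest and Schapire. Symbols whose replacement changes acceptance are the *memorable* values of Benedikt, Ley and Puppis [3]. Detecting them in a counterexample, in order to repair a hypothesis, goes back at least to Howar et al. [9], the closest precedent for our analysis of counterexamples. What we add is the counter that replaces all bookkeeping about windows, together with the sharp threshold $r+2$.

Section 2 fixes the notation, and Section 3 shows that $r+2$ symbols suffice to test equivalence. Subsections 4.1–4.3 present the learner and prove the main theorem. Subsection 4.4, on which that proof does not depend, treats smaller alphabets. Section 5 closes with some remarks.

## 2 Preliminaries

We identify the infinite alphabet with $\hat\Sigma=\{1,2,3,\dots\}$ and put $\Sigma_k=\{1,\dots,k\}$. We write $\varepsilon$ for the empty string, $|w|$ for the length of a string and $\|X\|$ for the size of a set. For a language $L$, let $L(w)=1$ if $w\in L$, and $L(w)=0$ otherwise.

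**Definition 1** ([10], [14]). *A dfma# with $k\ge1$ windows is a tuple $\mathcal A=\langle S,q_0,\#^k,\rho,\mu,F\rangle$. It has a finite state set $S$, an initial state $q_0\in S$, a reassignment $\rho:S\to\Sigma_k$, a transition function $\mu:S\times\Sigma_k\to S$ and final states $F\subseteq S$.*

A *configuration* $c=(p,x_1\cdots x_k)$ consists of a state and the contents $x_i\in\hat\Sigma\cup\{\#\}$ of the windows, where no symbol of $\hat\Sigma$ occurs twice. Let $[c]$ be the set of symbols of $\hat\Sigma$ stored in $c$. Let $K(c)\subseteq[c]$ consist of those stored outside window $\rho(p)$, so that $\|K(c)\|\le k-1$.

On reading $a$, the automaton selects a window $i$. This is the window holding $a$ if $a\in K(c)$, and it is $\rho(p)$ otherwise. The automaton writes $a$ into window $i$ and enters state $\mu(p,i)$. This agrees with the usual definition, in which window $\rho(p)$ is selected both by its own content and by every symbol not stored.

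We denote the new configuration by $c\cdot a$ and note that $[c\cdot a]\subseteq[c]\cup\{a\}$. Put $c(v)=1$ if reading the string $v$ from $c$ ends in a final state, and $c(v)=0$ otherwise. The language $L(\mathcal A)$ consists of the strings accepted from the initial configuration $(q_0,\#^k)$.

A permutation of $\hat\Sigma$ acts on strings and on window contents symbol by symbol, leaving $\#$ and the states unchanged. The permutation exchanging $a$ and $b$ is written $\tau_{a,b}$. Part (a) of the following lemma is due to Kaminski and Francez.

**Lemma 1.** *Let $c$ be a configuration and $v$ a string.*

*(a) For every permutation $\pi$, we have $(\pi c)(\pi v)=c(v)$. In particular, $L(\mathcal A)$ is invariant under permutations.*

*(b) If $v$ begins with $a$, and $a,b\notin K(c)$, then $c(\tau_{a,b}v)=c(v)$.*

*Proof.* (a) The two runs select the same windows and visit the same states.

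(b) Both $a$ and $b$ overwrite window $\rho(p)$, and neither occurs in another window. Hence $c\cdot b=\tau_{a,b}(c\cdot a)$. Apply (a) to the rest of $v$. □

## 3 Deciding equivalence over $r+2$ symbols

The next lemma will bound the number of states that the learner creates. Fix $r\ge1$ and let $\Sigma=\Sigma_{r+2}$. Write $c\approx d$ if $c(v)=d(v)$ for all $v\in\Sigma^*$.

**Lemma 2.** *Let $c$ and $d$ be configurations of dfma#'s with at most $r$ windows each. If $c\approx d$ and $[c]\cup[d]\subsetneq\Sigma$, then $c(v)=d(v)$ for all $v\in\hat\Sigma^*$.*

*Proof.* We use induction on $|v|$, for all such pairs $c,d$ at once. The case $v=\varepsilon$ is immediate, so let $v=av'$. If $a\in[c]\cup[d]$, the induction hypothesis applies to $c\cdot a$ and $d\cdot a$.

Let $a\notin[c]\cup[d]$. Exchanging $a$ with a symbol of $\Sigma\setminus([c]\cup[d])$ fixes $c$ and $d$, so by Lemma 1(a) we may assume $a\in\Sigma$. Since $\|[c]\|\le r$, we can choose $b\in\Sigma\setminus([c]\cup\{a\})$. Put $e=\tau_{a,b}d$. As $\tau_{a,b}$ fixes $c$ and permutes $\Sigma$, Lemma 1(a) gives $c\approx e$. Therefore
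$$c\cdot a\approx e\cdot a\approx d\cdot a .$$
From $a\notin[d]$ we get $b\notin[e]$ and $[e]\subseteq[d]\cup\{a\}$. Hence
$$[c\cdot a]\cup[e\cdot a]\subseteq\Sigma\setminus\{b\},\qquad [e\cdot a]\cup[d\cdot a]\subseteq[d]\cup\{a\}\subsetneq\Sigma .$$
Two applications of the induction hypothesis give $(c\cdot a)(v')=(e\cdot a)(v')=(d\cdot a)(v')$. □

As a by-product, a teacher can answer equivalence queries effectively.

**Theorem 1.** *Two dfma#'s with at most $r$ windows each are equivalent if and only if they agree on $\Sigma_{r+2}^*$. In particular, their equivalence is decidable.*

*Proof.* Apply Lemma 2 to the initial configurations. Over a finite alphabet, the configurations of a dfma# form a dfa. □

For two automata with $r$ windows, the test in [14] uses $2r+1$ symbols. For efficient equivalence testing, see Murawski, Ramsay and Tzevelekos [12].

## 4 Learnability of dfma#'s

Fix a target language $L$ accepted by some dfma#. A *membership query* for $w\in\hat\Sigma^*$ returns $L(w)$. An *equivalence query* for a dfma# $\mathcal H$ returns "yes" if $L(\mathcal H)=L$, and otherwise a string on which the two languages differ.

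The parameters $r$, $n_k$ and $m$ are those of the introduction, and the learner is given no bound on them. As in [14], $m$ refers to the counterexamples received so far, so a time bound must hold at every moment of the run. Copying or comparing a symbol costs one step. Restricting a dfa to a smaller alphabet shows that $n_k\le n_{k+1}$. We put $n=n_{r+2}$.

### 4.1 Algorithm Swap

The learner keeps a set $U$ of strings that serve as states, a set $E$ of test suffixes, and a positive integer $\rho(u)$ for each $u\in U$. The *row* of a string $u$ is $\mathrm{row}(u)=(L(ue))_{e\in E}$. It is obtained by membership queries. Figure 1 gives the algorithm.

```
U := {ε};  E := {ε};  ρ(ε) := 1
repeat
  1. k := max { ρ(u) : u ∈ U }.
     While there are u ∈ U and i ∈ Σ_k such that no member of U
     has the same row as ui, add ui to U and set ρ(ui) := 1.
  2. For u ∈ U and i ∈ Σ_k, let μ(u,i) be the member of U with
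     the same row as ui.
     Ask an equivalence query for H = <U, ε, #^k, ρ, μ, U ∩ L>.
     If the answer is "yes", output H and halt.
  3. In the chain of the counterexample, find a step
     (u,v) → (u',v') with L(uv) ≠ L(u'v').
     If it is a swap step, set ρ(u) := ρ(u) + 1.
     If it is a read step, add v' to E.
```

*Figure 1: Algorithm **Swap***

It remains to define the *chain* of a counterexample $w$. First rename $w$ by a permutation so that its symbols lie in $\{k+1,\dots,k+|w|\}$. By Lemma 1(a), it is still a counterexample. Start from the pair $(u,v)=(\varepsilon,w)$. While $v$ is nonempty, let $a$ be its first symbol and take the appropriate step:

$$
\begin{array}{lll}
\textit{swap step}, & \text{if } a>k: & (u,\,v)\to(u,\,\tau_{a,\rho(u)}v);\\[2pt]
\textit{read step}, & \text{if } a\le k: & (u,\,av')\to(\mu(u,a),\,v').
\end{array}
$$

Every swap step is followed by a read step, so the chain has at most $2|w|$ steps.

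By construction, $U$ is prefix-closed and its members have distinct rows. Thus $\mu$ is well defined and the hypothesis $\mathcal H$ is a dfma#. Since $k$ never decreases, we always have $U\subseteq\Sigma_k^*$.

### 4.2 Correctness

We first check that instruction 3 can always be carried out.

**Lemma 3.** *Some step of the chain changes the value $L(uv)$.*

*Proof.* For $u\in U$, let $h_u=(u,12\cdots k)$ be the configuration of $\mathcal H$ in which each window $i$ holds the symbol $i$. The value $h_u(v)$ is constant along the chain. For a read step, this holds because $h_u\cdot a=h_{\mu(u,a)}$. For a swap step, it follows from Lemma 1(b), since neither $a$ nor $\rho(u)$ lies in $K(h_u)=\Sigma_k\setminus\{\rho(u)\}$.

The renamed counterexample $w$ contains no symbol of $\Sigma_k$. So, when $w$ is read from $h_\varepsilon$, the initial contents $1,\dots,k$ behave exactly like $\#$. Thus $h_\varepsilon(w)$ is the answer of $\mathcal H$ on $w$, and $h_u(v)\ne L(uv)$ at the start of the chain. At its end $v=\varepsilon$, and $h_u(\varepsilon)=L(u)$ by the choice of final states. Hence $L(uv)$ has changed. □

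Next we bound the counters and the number of states.

**Lemma 4.** *At all times, $\rho(u)\le r$ for every $u\in U$, and $\|U\|\le n$.*

*Proof.* Fix a dfma# for $L$ with $r$ windows, and let $c_u$ be its configuration after reading $u$. Then $c_u(v)=L(uv)$, and every symbol in $[c_u]$ occurs in $u$.

Suppose that $\rho(u)$ is raised from $i$ to $i+1$. Then $c_u(\tau_{a,i}v)\ne c_u(v)$ for some $v$ beginning with a symbol $a>k$. This symbol does not occur in $u$, so $a\notin K(c_u)$, and Lemma 1(b) forces $i\in K(c_u)$. Consequently, at all times,
$$\{1,\dots,\rho(u)-1\}\subseteq K(c_u).$$
Since $\|K(c_u)\|\le r-1$, we get $\rho(u)\le r$. It follows that $k\le r$ and $U\subseteq\Sigma_r^*$.

Distinct $u,u'\in U$ have distinct rows, so $c_u$ and $c_{u'}$ disagree on some string. As $[c_u]\cup[c_{u'}]\subseteq\Sigma_r$, Lemma 2 shows that they disagree on a string over $\Sigma_{r+2}$. Hence $u$ and $u'$ reach different states of the minimum dfa for $L\cap\Sigma_{r+2}^*$. □

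**Lemma 5.** *Algorithm **Swap** halts after at most $rn$ equivalence queries, with $\|E\|\le n$. Its output accepts $L$ and has exactly $r$ windows.*

*Proof.* Instruction 1 terminates by Lemma 4. Suppose that instruction 3 adds $v'$ to $E$ because of a read step $(u,av')\to(\mu(u,a),v')$. Until then, $\mu(u,a)$ was the only member of $U$ with the same row as $ua$, and $v'$ separates these two strings. So the next execution of instruction 1 enlarges $U$. This gives $\|E\|\le n$.

Whichever repair is made, the positive integer $\sum_{u\in U}\rho(u)$ therefore grows between consecutive equivalence queries. By Lemma 4 it never exceeds $rn$. The last hypothesis is accepted by the teacher and has at most $r$ windows, hence exactly $r$. □

### 4.3 Running time

Since $U$ is prefix-closed, its members have length less than $n$. The members of $E$ have length at most $m$. Thus every queried string has length at most $n+m$, and its symbols lie in $\Sigma_{r+m}$.

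The table has at most $rn+1$ rows and $n$ columns, and a chain has at most $2m+1$ pairs. In instructions 1 and 2, it suffices to compare each row once with the at most $n$ rows of $U$. One round therefore takes $O((rn^2+m)(n+m))$ steps. Table entries are kept from round to round, and there are at most $rn$ rounds. This proves the main theorem.

**Theorem 2.** *Algorithm **Swap** learns every dfma# language from membership and equivalence queries in time polynomial in $r$, $n=n_{r+2}$ and $m$. It asks at most $rn$ equivalence queries and $O(rn(n+m))$ membership queries, and takes $O(rn(rn^2+m)(n+m))$ steps. Every hypothesis is a dfma# with at most $n$ states and at most $r$ windows.*

**Corollary 1** (the form announced in [14]). *The same bounds hold with $n=n_k$ for every $k\ge 2r$.*

*Proof.* If $r\ge2$, then $k\ge r+2$ and $n_k\ge n_{r+2}$. If $r=1$, every symbol selects the only window. Membership then depends only on length, so $n_k$ is the same for all $k\ge1$. □

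### 4.4 Smaller alphabets

Over an alphabet of $r$ symbols, the reassignment has no effect once all $r$ windows are full. The dfa over that alphabet can therefore miss most of what has to be learned. The following example shows that one extra symbol does not help. Its proof is an adversary argument of the usual kind (cf. [2]).

**Theorem 3.** *For every learner of dfma#'s and every $t\ge1$, there are a target with $r\le3$ and $n_r\le n_{r+1}=O(t)$, and a teacher, such that the learner asks $2^t$ queries while $m\le t+5$. Hence no learner runs in time polynomial in $r,n_r,m$, or in $r,n_{r+1},m$.*

*Proof.* In this proof, each digit is a separate symbol. For $f:\{1,2\}^t\to\{1,2\}$, we define a dfma# $\mathcal A_f$ with three windows. Its final states are the strings
$$12x311,\qquad 12x312,\qquad 12x322\qquad(x\in\{1,2\}^t).$$
Its states are all prefixes of these strings, together with a rejecting sink, and its initial state is $\varepsilon$. Put $\mu(p,i)=pi$ when $pi$ is such a prefix, and send all other transitions to the sink. Finally, put
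$$\rho(\varepsilon)=1,\qquad\rho(1)=2,\qquad\rho(12x3)=f(x),\qquad\rho(12x32)=2,$$
and $\rho(p)=3$ for every other state $p$.

A run visits at most one state of the form $12x3$, and up to that point it does not depend on $f$. On arrival, the windows hold three distinct symbols $a,b,c$, in this order. The value $f(x)$ matters only if the next symbol is some $d\notin\{a,b,c\}$. There are then two cases.

- If $f(x)=1$, the configuration becomes $(12x31,\,dbc)$. It accepts exactly the one-symbol strings $b$ and $d$.
- If $f(x)=2$, the configuration becomes $(12x32,\,adc)$. It accepts exactly the one-symbol strings other than $a$ and $c$.

Over four symbols these two sets coincide, so $L(\mathcal A_f)\cap\Sigma_4^*$ is independent of $f$. For constant $f$, the states need only record how many symbols of $x$ have been read. This leaves $O(t)$ states, each with at most $5^3$ window contents over $\Sigma_4$. Hence every $L(\mathcal A_f)$ has $r\le3$ and $n_r\le n_{r+1}\le n_4=O(t)$. On the other hand,
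$$12x345\in L(\mathcal A_f)\iff f(x)=2 .$$

The teacher chooses $f$ during the run. To answer a membership query, it fixes the one value of $f$ on which the answer depends, if there is such a value and it is still open. To answer an equivalence query, it picks an $x$ whose value is still open, fixes $f(x)$ so that the hypothesis errs on $12x345$, and returns this string.

Each query fixes at most one value. So the first $2^t$ queries can be answered in this way, consistently with some $\mathcal A_f$ and with $m\le t+5$. If the learner stops earlier, an open value can be chosen to make its output wrong. □

## 5 Concluding remarks

The proof of Theorem 2 applies one observation, Lemma 1(b), twice. Applied to the hypothesis, it shows that every counterexample yields a repair. Applied to the target, it shows that no counter passes $r$. Lemma 2 is needed only to express the number of states in terms of a finite alphabet.

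The two ends of a chain have different values of $L(uv)$, so the step required in instruction 3 can be found by binary search, as in [13]. This lowers the number of membership queries to $O(rn^2+rn\log(m+2))$. The output has the least possible number of windows, but we make no claim that it has the fewest states. Nor have we determined whether the factor $r$ in the number of equivalence queries can be avoided.
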